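# Long-lived entanglement implies quantum codes under discrete-time Markovian dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory of $l$ qubits is exposed to arbitrary, possibly time-dependent, discrete-time Markovian noise. Can it retain entanglement for much longer than it retains a logical qubit? We show that, with unrestricted encoding and decoding, it cannot. If no time step admits a one-qubit code with infidelity below $\varepsilon$, then after $O(\varepsilon^{-1}l^2\log 2l)$ steps the evolution is within any fixed diamond distance of an entanglement-breaking channel. More generally, if no step admits such a code of dimension $k+1$, then after $O(\varepsilon^{-1}k^6l^2\log 2kl)$ steps the evolution can be simulated, to any fixed accuracy, by a $k$-dimensional quantum system and classical communication. No spectral gap, invariant state or locality is assumed. Consequently, for time-homogeneous noise and fixed small error tolerances, the lifetimes of a qubit and of entanglement agree up to a factor $O(l^2\log 2l)$. We also bound the asymptotic quantum and private capacities of a sufficiently long evolution by the one-shot capacity of a single step, up to an arbitrarily small additive term. An example shows that $\Omega(\varepsilon^{-1}\log l)$ steps can be necessary.

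## 1 Introduction

No quantum memory is isolated from its environment. If the coupling is weak and the environment relaxes quickly, the memory evolves in a Markovian way: its state after $n$ time steps is given by a composition
$$\Phi_n\circ\cdots\circ\Phi_1$$
of quantum channels on the algebra $\mathbb M_d$ of $d\times d$ matrices. We think of $l=\log d$ as the number of qubits. The steps may act on these qubits in a correlated fashion, and may include control pulses or rounds of error correction. If they all equal $\Phi$, we obtain a discrete-time quantum Markov semigroup (dQMS) $\{\Phi^n\}_{n\in\mathbb N}$.

Singh, Rahaman and Datta [1] determined what a dQMS can store without error. Its zero-error quantum capacity stabilizes within $d^2$ steps, at a value given by the largest matrix block of the peripheral space. This value vanishes exactly when the dQMS is asymptotically entanglement breaking. Thus entanglement survives forever only if some qubit survives perfectly.

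For a generic channel the peripheral space is trivial, and these results say that everything is eventually lost. To describe such a memory, one must allow small errors and work at finite times. It is then unclear whether entanglement and codes are still related. For a single channel the two can be far apart: a channel with zero quantum capacity may carry entanglement and secret key [2], and may be superactivated [3]. We show that the Markov property restores the relation, up to a rescaling of time.

We use two figures of merit. The first is the best entanglement fidelity of a code of dimension $m$,
$$F_m(\Phi):=\max_{\mathcal E,\mathcal R}\ \langle\phi_m|\,(\mathrm{id}\otimes\mathcal R\circ\Phi\circ\mathcal E)(\phi_m)\,|\phi_m\rangle .$$
Here $\phi_m$ is the maximally entangled state on $\mathbb C^m\otimes\mathbb C^m$, and $\mathcal E,\mathcal R$ are arbitrary encoding and recovery channels. The one-shot quantum capacity with error $\varepsilon\in[0,1)$ is
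$$Q^{(1)}_\varepsilon(\Phi):=\log\max\{m:F_m(\Phi)\ge1-\varepsilon\}.$$

For the second, recall that a channel has *Schmidt number at most $k$* if it admits Kraus operators of rank at most $k$ [4]. Such a channel can be implemented by sending one $k$-dimensional quantum system and a classical message. For $k=1$ these are the entanglement-breaking channels. We put
$$D_k(\Phi):=\min\left\{\tfrac12\|\Phi-\Theta\|_\diamond:\ \Theta\text{ is a channel of Schmidt number at most }k\right\}.$$

### 1.1 Main results

If $D_k$ is small, there is no good code of dimension $k+1$. We ask about the converse.

- If the individual steps admit no good code of dimension $k+1$, how soon does $D_k$ become small?
- By what factor can entanglement outlive the best encoded qubit?
- Can block coding or two-way classical communication between sender and receiver extract more quantum information from a long evolution than one step can carry?

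Our main theorem answers the first question, and answers to the other two follow from it.

**Theorem 1.1.** *There is an absolute constant $C\ge1$ with the following property. Let $d\ge2$, $l=\log d$, $k\in\mathbb N$, $\delta\in(0,\tfrac12]$, and*
$$T(k,d,\delta):=C\,k^6\log\tfrac1\delta\,\Big(l^2\log(2kl)+\log\tfrac1\delta\Big).$$
*Then, for any channels $\Phi_1,\dots,\Phi_n$ on $\mathbb M_d$,*
$$\sum_{t=1}^n\big(1-F_{k+1}(\Phi_t)\big)\ge T(k,d,\delta)\quad\Longrightarrow\quad D_k(\Phi_n\circ\cdots\circ\Phi_1)\le\delta .$$

The same integer $k$ occurs in the hypothesis and the conclusion, so nothing is lost in the size of the stored system. The threshold $T$ is polynomial in the number of physical qubits and in the logical *dimension* $k$. Read in reverse, the theorem produces codes: if $D_k(\Phi^n)>\delta$, then $\Phi$ has a code of dimension $k+1$ with infidelity less than $T/n$.

The finite-time bounds in [5, 6, 7] compare $\Phi^n$ with its infinite-time limit, whose capacities were found in [1, 8]. Those in [5] apply after order $d^2\log d$ steps, with a prefactor depending on the spectral gap. Those in [6] apply much sooner, but require GNS symmetry and again involve a convergence rate of $\Phi$. Bounds of this kind must wait for the slowest decaying mode, even when that mode is classical. The approximate matrix algebras of [9, 10] describe intermediate times, under the assumption that the evolution is almost idempotent.

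Two earlier results are closer to the case $k=1$. Masajada, Philip and Streltsov [11] proved that entanglement decays exponentially along a chain of copies of a channel with no exactly correctable subspace, at a rate depending on the channel. Christandl, Müller-Hermes and Wolf [12] proved that $d-1$ maps, each breaking all entanglement with a qubit, compose to an exactly entanglement-breaking map. Theorem 1.1 has an approximate conclusion, but its bound depends on the channels only through their code fidelities, and on $d$ only through $\log d$.

Once errors are allowed, no absolute time scale like $d^2$ can exist, because $\Phi$ may be arbitrarily close to the identity. However, a ratio of time scales is still universally bounded. In analogy with the scrambling times of [1], define
$$q_{k,\varepsilon}(\Phi):=\min\{n:F_{k+1}(\Phi^n)\le1-\varepsilon\},\qquad e_{k,\delta}(\Phi):=\min\{n:D_k(\Phi^n)\le\delta\},$$
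where $n\ge1$ and $\min\emptyset=\infty$. For $k=1$, these are the lifetimes of a qubit and of entanglement.

**Theorem 1.2.** *Let $\varepsilon,\delta>0$ satisfy $\varepsilon+\delta\le1/(k+1)$. For every channel $\Phi$ on $\mathbb M_d$,*
$$q_{k,\varepsilon}(\Phi)\le e_{k,\delta}(\Phi)\le\Big\lceil\frac{T(k,d,\delta)}{\varepsilon}\Big\rceil\,q_{k,\varepsilon}(\Phi).$$

For example, suppose a family of memories stays at a fixed distance from the entanglement-breaking channels for a time exponential in $l$. Then it also stores a qubit with fidelity $0.99$ for an exponential time.

Next, let $P_\leftrightarrow$ denote the asymptotic private capacity assisted by two-way classical communication. It is at least as large as the quantum, private and two-way quantum capacities.

**Theorem 1.3.** *Let $\Phi$ be a channel on $\mathbb M_d$, let $\varepsilon,\delta\in(0,1)$, and write $Q^{(1)}_\varepsilon(\Phi)=\log k$. Then*
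$$P_\leftrightarrow(\Phi^n)\le Q^{(1)}_\varepsilon(\Phi)+\delta\qquad\text{for all }\ n\ge\varepsilon^{-1}\,T\big(k,d,\tfrac{\delta}{3d^2}\big).$$

For fixed $k,\varepsilon,\delta$, this takes $O(l^3\log 2l)$ steps.

Finally, the number of steps in Theorem 1.1 has the right dependence on the infidelity, and its dependence on the dimension cannot be removed.

**Theorem 1.4.** *For every $p\in\mathbb N$ and $\varepsilon\in(0,\tfrac14]$, there is a channel $\Phi$ on $l=2^p+1$ qubits such that $F_2(\Phi)\le1-\varepsilon$ and $D_1(\Phi^n)\ge\tfrac14$ for all $n\le p/(16\varepsilon)$.*

### 1.2 Proof ideas

Choosing Kraus operators amounts to measuring the environment. We look for a measurement that leaves the memory and a reference system in a state of approximate Schmidt rank $k$.

When there is no good code, a determinant estimate lets us lower the Schmidt rank one unit at a time. This is an approximate form of the iteration in [12]. It handles a reference of dimension $r$ in about $r\log r$ rounds, which is too slow when $r=d$.

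The main step is to show that references of dimension $r=O(k\log d)$ suffice. It has three parts.

1. The Choi matrix of the future evolution has an entropy that is monotone in time and varies by at most $2\ln d$. On some stretch of time it is nearly constant. There, the future evolution factors through a family of almost conserved Hermitian observables $A_j$ with $\sum_jA_j^2=\mathbb 1$.
2. We replace this large family by $r$ Gaussian linear combinations. They entangle the memory with an $r$-dimensional reference, and they almost commute with the evolution. The result for small references therefore limits the entanglement they can create, and a Gaussian comparison transfers this limit to the whole family.
3. A duality lemma turns this into a limit on the entanglement that the future evolution can transmit.

As a result, the environment can split off a product component of weight $\Omega(k^{-2})$ from any input. Repeating this reduces the Schmidt rank to a value independent of $d$, and the slow procedure then finishes the proof. The details are in Appendix B.

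### 1.3 Auxiliary results

Three further statements may be useful elsewhere.

- A submultiplicative coefficient controls the code infidelity linearly, with a constant independent of the physical dimension (Lemma B.1).
- If each of $O(\log d)$ channels approximately reduces Schmidt rank $O(k\log d)$ to $k$, their composition limits entanglement with every reference (Proposition B.7).
- A channel that nearly fixes a single state far from Schmidt number $k$ has a good code of dimension $k+1$ (Corollary C.1).

## 2 Discussion and Outlook

The correspondence of [1] between surviving entanglement and protected quantum information persists at finite times, with errors, and for time-dependent noise. For fixed logical dimension and fixed error tolerances, it costs a factor in time that is polynomial in the number of qubits.

Several questions remain. For $k=1$ and fixed $\delta<\frac14$, the optimal threshold lies between orders $\log l$ and $l^2\log l$. We have not optimized the power of $k$, and we do not know whether it can be replaced by a power of $\log k$. That would give polynomial time scales for memories holding extensively many logical qubits. Our codes are also purely existential, and it would be interesting to know when local noise allows efficient encoding and recovery. Finally, any record passed from one step to the next is counted in $d$, so we have not treated unbounded classical communication between the steps.

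## Appendix A. Preliminaries

All spaces are finite dimensional, $\log$ has base $2$, and $\|\cdot\|_p$ denotes the Schatten norm. We write $\Phi^*$ for the adjoint of a channel and $\Phi^c$ for a complementary channel.

Kraus representations, and decompositions of states into rank-one terms, are finite. We only optimize sums of continuous functions that are homogeneous of degree two over them. Carathéodory's theorem then shows that the extrema are attained.

We often choose Kraus operators adaptively. If $\{K_x\}$ represents $\Lambda_1$, and $\{L_{y|x}\}_y$ represents $\Lambda_2$ for each $x$, then $\{L_{y|x}K_x\}$ represents $\Lambda_2\circ\Lambda_1$.

### A.1 Schmidt tails

We identify a pure state of a system and a reference with a matrix $X$ whose columns lie in the system. Its Schmidt coefficients are the singular values $s_1\ge s_2\ge\cdots$ of $X$. Put
$$\|X\|_{(k)}^2:=\sum_{i\le k}s_i^2,\qquad \tau_k(X):=\sum_{i>k}s_i^2=\min_{\operatorname{rank}Y\le k}\|X-Y\|_2^2 .$$
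The minimum is attained at a matrix $Y=PX=XQ$, where $P,Q$ are projections of rank at most $k$. The function $\|\cdot\|_{(k)}$ is a norm, and it is bounded by both $\|\cdot\|_2$ and $\sqrt k\,\|\cdot\|_\infty$.

For a channel $\Lambda$, define
$$\Delta_k(\Lambda,X):=\min_{\{K_x\}}\sum_x\tau_k(K_xX),$$
where the minimum is over Kraus representations of $\Lambda$. This is the convex roof of one of Vidal's monotones [13], evaluated on the output state. Let $\Delta_k^r(\Lambda)$ be its supremum over all $X$ with $\|X\|_2=1$ and rank at most $r$. Let $\Delta_k(\Lambda)=\Delta_k^\infty(\Lambda)$ be the supremum with no rank constraint.

**Lemma A.1.** *For composable channels, the following hold.*

(a) $\Delta_{j+k}(\Lambda_2\circ\Lambda_1)\le\Delta_k(\Lambda_2)\,\Delta_j(\Lambda_1)$.

(b) $\Delta_k^s(\Lambda_2\circ\Lambda_1)\le\Delta_k^r(\Lambda_2)+\Delta_r^s(\Lambda_1)$, *where $s=\infty$ is allowed.*

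(c) $\Delta_k(\Lambda_3\circ\Lambda_2\circ\Lambda_1,X)\le\Delta_k(\Lambda_2,\sqrt\sigma)$, *where* $\sigma=\Lambda_1(XX^*)$.

*In particular, $\Delta_k^r$ does not increase when a further channel is applied to the output.*

*Proof.* (a) Take $\{K_x\}$ optimal for $\Delta_j(\Lambda_1,X)$. Let $K_xXQ_x$ be a best rank-$j$ approximation of $K_xX$, and put $X_x=K_xX(\mathbb 1-Q_x)$. Take $\{L_{y|x}\}$ optimal for $\Delta_k(\Lambda_2,X_x)$. Since $K_xX-X_x$ has rank at most $j$,
$$\sum_{x,y}\tau_{j+k}(L_{y|x}K_xX)\le\sum_{x,y}\tau_k(L_{y|x}X_x)\le\Delta_k(\Lambda_2)\sum_x\|X_x\|_2^2 .$$
The last sum equals $\Delta_j(\Lambda_1,X)$.

(b) Define $K_x,Q_x,X_x$ as above with $j=r$. Now take $\{L_{y|x}\}$ optimal for $\Delta_k(\Lambda_2,K_xXQ_x)$. A best rank-$k$ approximation of $L_{y|x}K_xXQ_x$ can be chosen to vanish on $\ker Q_x$. Hence
$$\tau_k(L_{y|x}K_xX)\le\tau_k(L_{y|x}K_xXQ_x)+\|L_{y|x}X_x\|_2^2 .$$
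Summing over $x,y$ gives the bound $\Delta_k^r(\Lambda_2)\|X\|_2^2+\Delta_r(\Lambda_1,X)$.

(c) Take $\{K_y\}$ optimal for $\Delta_k(\Lambda_2,\sqrt\sigma)$, with best approximations $P_yK_y\sqrt\sigma$. For any representations $\{L_x\}$ of $\Lambda_1$ and $\{N_z\}$ of $\Lambda_3$,
$$\sum_{x,y,z}\tau_k(N_zK_yL_xX)\le\sum_{x,y,z}\|N_z(\mathbb 1-P_y)K_yL_xX\|_2^2=\sum_y\|(\mathbb 1-P_y)K_y\sqrt\sigma\|_2^2 .\qquad\square$$

In the definition of $\Delta_k$, the Kraus operators may depend on the input. A separation argument removes this dependence.

**Lemma A.2.** *For every channel $\Lambda$ and every $k\ge1$, we have $D_k(\Lambda)\le\sqrt{2\Delta_k(\Lambda)}$.*

*Proof.* We may assume $\Delta_k(\Lambda)<1$. Fix $\nu$ with $\Delta_k(\Lambda)<\nu<1$. Consider the operators
$$E=\sum_xK_x^*(\mathbb 1-P_x)K_x,$$
where $\{K_x\}$ represents $\Lambda$ and the $P_x$ are projections of rank at most $k$. They form a convex set, since two representations can be merged with weights $\sqrt a$ and $\sqrt{1-a}$.

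Suppose this set is disjoint from the open convex set $\{E:E<\nu\mathbb 1\}$. A separating functional is bounded above on the latter set, so it is positive. After normalization, it is a state $\sigma$ with $\operatorname{Tr}\sigma E\ge\nu$ for all our operators $E$. This contradicts $\Delta_k(\Lambda,\sqrt\sigma)<\nu$.

We may therefore choose $E<\nu\mathbb 1$. The channel
$$\Theta(\rho)=\sum_xP_xK_x\rho K_x^*P_x+\operatorname{Tr}(E\rho)\,|0\rangle\langle0|$$
has Schmidt number at most $k$. On any bipartite pure input $\psi$, the purified outputs of $\Lambda$ and $\Theta$ defined by these representations have inner product $1-\langle\psi|\mathbb 1\otimes E|\psi\rangle\ge1-\nu$. Thus $\frac12\|\Lambda-\Theta\|_\diamond\le\sqrt{1-(1-\nu)^2}\le\sqrt{2\nu}$. Let $\nu$ decrease to $\Delta_k(\Lambda)$. $\square$

### A.2 Standard inequalities

We use the following results without proof.

**(F1)** [14] If $M\in\mathbb M_m$ is positive semidefinite and $p=\operatorname{Tr}M/m$, then
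$$\|M-p\mathbb 1\|_2^2\le2m\|M\|_\infty\big(p-(\det M)^{1/m}\big).$$

**(F2)** [15] For any states $\rho,\pi$, there is a measurement whose outcome distributions $(a_i),(b_i)$ satisfy $\sum_i\sqrt{a_ib_i}=\|\sqrt\rho\sqrt\pi\|_1$.

**(F3)** (Uhlmann's theorem, as used in [16].) Let $W:\mathbb C^m\to\mathbb C^d$ be an isometry, let $\rho=(\mathrm{id}\otimes\Phi^c(W\cdot W^*))(\phi_m)$, and let $\pi$ be the product of the marginals of $\rho$. Then $F_m(\Phi)\ge\|\sqrt\rho\sqrt\pi\|_1^2$.

**(F4)** [17, Chapter 4] If $A_j\in\mathbb M_d$ are Hermitian, $\sum_jA_j^2=\mathbb 1$, and the $g_j$ are independent standard real Gaussians, then $\mathbb E\|\sum_jg_jA_j\|_\infty\le\sqrt{2\ln 2d}$.

**(F5)** (Chevet–Gordon inequality [18, Chapter 6].) Let $\Gamma$ be an $r\times N$ matrix and $g$ a vector in $\mathbb R^N$, both with independent standard Gaussian entries. For every bounded set $\mathcal Z\subset\mathbb R^N$,
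$$\mathbb E\sup_{z\in\mathcal Z}\|\Gamma z\|\le\mathbb E\sup_{z\in\mathcal Z}\langle g,z\rangle+\sqrt r\,\sup_{z\in\mathcal Z}\|z\| .$$

**(F6)** (Gaussian Poincaré inequality.) An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.

## Appendix B. Main results

Theorem 1.1 is trivial if $k\ge d$. In Sections B.1–B.4 we therefore assume that $m:=k+1\le d$.

We call $\sum_t(1-F_m(\Phi_t))$ the *weight* of a sequence of channels. Each summand is at most $1$. Hence a sequence of weight at least $\sum_i(w_i+1)$ can be cut into consecutive pieces of weights at least $w_1,w_2,\dots$.

### B.1 Small reference systems

For a channel $\Phi$ on $\mathbb M_d$, define
$$\eta_m(\Phi):=\max_W\ \min_{\{K_x\}}\ \sum_x\det(W^*K_x^*K_xW)^{1/m},$$
where $W:\mathbb C^m\to\mathbb C^d$ runs over isometries. The maximum exists by upper semicontinuity. This is a contraction coefficient for the G-concurrence [19], whose multiplicative behaviour is known from [20].

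By the polar decomposition, for every $d\times m$ matrix $X$ there is a representation of $\Phi$ with
$$\sum_x\det(X^*K_x^*K_xX)^{1/m}\le\eta_m(\Phi)\det(X^*X)^{1/m}.\tag{1}$$
Applying (1) adaptively gives $\eta_m(\Phi_2\circ\Phi_1)\le\eta_m(\Phi_2)\,\eta_m(\Phi_1)$.

**Lemma B.1.** *For every channel $\Phi$ on $\mathbb M_d$, we have $1-F_m(\Phi)\le2m^3\big(1-\eta_m(\Phi)\big)$.*

*Proof.* Let $W$ attain $\eta_m(\Phi)=1-\gamma$. Put $\mathcal N=\Phi^c(W\cdot W^*)$ and $\omega=\mathcal N(\mathbb 1/m)$. Let $\{Z_\mu\}$ be a Hilbert–Schmidt orthonormal basis of the traceless Hermitian $m\times m$ matrices. Each $\mathcal N(Z_\mu)$ is supported on the support of $\omega$, so there is a Hermitian $L_\mu$ with
$$\mathcal N(Z_\mu)=\tfrac12(L_\mu\omega+\omega L_\mu).$$

Fix $\mu$, and let $\{e_x\}$ be an orthonormal eigenbasis of $L_\mu$, with eigenvalues $\ell_x$. Measuring the environment in this basis gives Kraus operators $K_x$ of $\Phi$. The matrices $M_x=W^*K_x^*K_xW$ satisfy $\operatorname{Tr}(M_xY)=\langle e_x|\mathcal N(Y)|e_x\rangle$ for all $Y$. Therefore
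$$p_x:=\operatorname{Tr}M_x/m=\langle e_x|\omega|e_x\rangle,\qquad\operatorname{Tr}(M_xZ_\mu)=\ell_xp_x .$$
Since $\|M_x\|_\infty\le mp_x$, (F1) gives
$$\ell_x^2p_x^2\le\|M_x-p_x\mathbb 1\|_2^2\le2m^2p_x\big(p_x-(\det M_x)^{1/m}\big).$$
Divide by $p_x$ when it is nonzero and sum over $x$. By the choice of $W$, we obtain $\operatorname{Tr}(\omega L_\mu^2)\le2m^2\gamma$.

Now let $\rho=(\mathrm{id}\otimes\mathcal N)(\phi_m)$, $\pi=\frac{\mathbb 1}{m}\otimes\omega$ and $L=\sum_\mu Z_\mu^{\mathsf T}\otimes L_\mu$. Then
$$\rho-\pi=\tfrac12(L\pi+\pi L),\qquad\operatorname{Tr}(\pi L^2)=\frac1m\sum_\mu\operatorname{Tr}(\omega L_\mu^2)\le2m^3\gamma .$$
Let $\{E_i\}$ be the measurement in (F2). As in [21], the Cauchy–Schwarz inequality gives $(a_i-b_i)^2\le b_i\operatorname{Tr}(E_iL\pi L)$. In particular, $a_i=0$ whenever $b_i=0$. Using (F3), we conclude that
$$1-F_m(\Phi)\le2-2\|\sqrt\rho\sqrt\pi\|_1=\sum_i\big(\sqrt{a_i}-\sqrt{b_i}\big)^2\le\sum_{i:\,b_i>0}\frac{(a_i-b_i)^2}{b_i}\le2m^3\gamma .\qquad\square$$

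**Proposition B.2.** *Let $r\ge m$ be an integer and let $\nu\in(0,1)$. If $\Lambda$ is the composition of a sequence of weight at least*
$$w(r,\nu):=r\big(1+2m^3\ln(r/\nu)\big),$$
*then $\Delta_k^r(\Lambda)\le\nu$.*

*Proof.* We first show that $\Delta^s_{s-1}(\Psi)\le\eta_m(\Psi)$ for every channel $\Psi$ and every $s\ge m$. Inputs of rank less than $s$ contribute zero, so let $X$ have rank $s$ and $\|X\|_2=1$. Choose an isometry $U:\mathbb C^m\to(\ker X)^\perp$. For any $K$,
$$\tau_{s-1}(KX)=\min_{u\perp\ker X,\ \|u\|=1}\|KXu\|^2\le\det(U^*X^*K^*KXU)^{1/m}.$$
The claim follows by applying (1) to $XU$.

Now cut the sequence into $r$ pieces of weight at least $2m^3\ln(r/\nu)$. By Lemma B.1 and submultiplicativity, each piece has $\eta_m\le\nu/r$. Apply the claim to the first $r-k$ pieces, with $s=r,r-1,\dots,k+1$. By Lemma A.1(b), their composition has $\Delta_k^r\le\nu$. The remaining pieces do not increase this quantity. $\square$

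### B.2 Almost conserved observables

We call a finite tuple $A=(A_j)$ of Hermitian matrices in $\mathbb M_d$ a *normalized family* if $\sum_jA_j^2=\mathbb 1$. It defines a channel
$$\mathcal C_A(\rho):=\sum_{j,j'}\operatorname{Tr}(A_j\rho A_{j'})\,|j\rangle\langle j'| .$$

For $s>0$, put $f_s(\lambda)=\lambda/(\lambda+s)$. The next lemma rests on a resolvent identity familiar from the stability theory of data processing [22].

**Lemma B.3.** *Let $V$ be an isometry, $M'\ge0$, $M=V^*M'V$, and $R_s=f_s(M')V-Vf_s(M)$. Then*
$$\int_0^\infty R_s^*R_s\,ds\le V^*(M'\ln M')V-M\ln M .$$

*Proof.* Put $Y=(M'+s)^{-1}V-V(M+s)^{-1}$, so that $R_s=-sY$. Expanding the product gives
$$Y^*(M'+s)Y=V^*(M'+s)^{-1}V-(M+s)^{-1}.$$
Consequently,
$$R_s^*R_s\le sY^*(M'+s)Y=f_s(M)-V^*f_s(M')V .$$
Integrate this using $\lambda\ln\lambda=\int_0^\infty\big(\frac{\lambda}{1+s}-f_s(\lambda)\big)\,ds$. The linear terms cancel because $M=V^*M'V$. $\square$

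**Proposition B.4.** *Let $\Psi_1,\dots,\Psi_b$ be channels on $\mathbb M_d$, let $\sigma_0$ be a state, and put $\sigma_t=\Psi_t(\sigma_{t-1})$. There are $t\in\{1,\dots,b\}$ and normalized families $A,A'$ with a common index set such that:*

(i) *for every Kraus representation $\{K_x\}$ of $\Psi_t$,*
$$\sum_{j,x}\big\|(A_j'K_x-K_xA_j)\sqrt{\sigma_{t-1}}\big\|_2^2\le\frac{2\ln d}{b};$$

(ii) *$\Psi_b\circ\cdots\circ\Psi_{t+1}=\mathcal N\circ\mathcal C_{A'}$ for some channel $\mathcal N$.*

*Proof.* Let $\Lambda_t=\Psi_b\circ\cdots\circ\Psi_{t+1}$, with $\Lambda_b=\mathrm{id}$, and let
$$J_t=\sum_{a,a'}\Lambda_t^*(|a\rangle\langle a'|)\otimes|a\rangle\langle a'|\ \ge0 .$$
Then $\operatorname{Tr}_2J_t=\mathbb 1$, $\operatorname{Tr}J_t=d$, and $J_{t-1}=(\Psi_t^*\otimes\mathrm{id})(J_t)$. Define
$$h_t=\operatorname{Tr}\big[(\sigma_t\otimes\mathbb 1)\,J_t\ln J_t\big].$$
We have $\operatorname{Tr}[(\sigma_t\otimes\mathbb 1)J_t]=1$, and for $\lambda\in[0,d]$,
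$$-\lambda\ln d+\lambda-\tfrac1d\le\lambda\ln\lambda\le\lambda\ln d .$$
Hence $|h_t|\le\ln d$ for all $t$. We can therefore fix $t$ with $h_t-h_{t-1}\le2\ln d/b$.

Let $\lambda$ range over the eigenvalues of $J_{t-1}$ and $J_t$. The functions $s\mapsto f_s(\lambda)$ span a finite-dimensional real subspace of $L^2(0,\infty)$. Choose an orthonormal basis $\{e_i\}$ of this subspace and write $f_s(\lambda)=\sum_ie_i(s)\varphi_i(\lambda)$. By Parseval's identity,
$$\sum_i\varphi_i(\lambda)^2=\int_0^\infty f_s(\lambda)^2\,ds=\lambda .$$
Take an orthonormal Hermitian basis $\{Z_\mu\}$ of $\mathbb M_d$, and expand
$$\varphi_i(J_{t-1})=\sum_\mu A_{i\mu}\otimes Z_\mu,\qquad\varphi_i(J_t)=\sum_\mu A'_{i\mu}\otimes Z_\mu .$$
The coefficients are Hermitian, and $\sum_{i,\mu}A_{i\mu}^2=\operatorname{Tr}_2J_{t-1}=\mathbb 1$. The same holds for $A'$. These are our families, indexed by $j=(i,\mu)$.

For (i), apply Lemma B.3 to $V=\sum_xK_x\otimes\mathbb 1\otimes|x\rangle$ and $M'=J_t\otimes\mathbb 1$, so that $M=J_{t-1}$. Take the trace against $\sigma_{t-1}\otimes\mathbb 1$. The right side becomes $h_t-h_{t-1}$. By orthonormality of the $e_i$ and of the $Z_\mu$, the left side becomes the sum in (i).

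For (ii), define
$$\mathcal N^*(Y)=\sum_{i,\mu,\mu'}\operatorname{Tr}(Z_\mu Z_{\mu'}Y^{\mathsf T})\,|i\mu\rangle\langle i\mu'| .$$
For each $i$, this is the matrix of right multiplication by $Y^{\mathsf T}$ on $\mathbb M_d$. Thus $\mathcal N^*$ is a unital $*$-homomorphism, and $\mathcal N$ is a channel. Since $\mathcal C_{A'}^*(|j\rangle\langle j'|)=A'_jA'_{j'}$,
$$\mathcal C_{A'}^*\big(\mathcal N^*(Y)\big)=\operatorname{Tr}_2\big[J_t(\mathbb 1\otimes Y^{\mathsf T})\big]=\Lambda_t^*(Y).\qquad\square$$

### B.3 From small references to arbitrary references

For a tuple of matrices $A=(A_j)$ and a vector $v$, let $A[v]$ be the matrix with columns $A_jv$. It represents the bipartite vector $\sum_jA_jv\otimes|j\rangle$.

We first compress a normalized family by sampling. Random compression of Kraus operators was studied in [23]. Here we only need one-sided control of the largest Schmidt coefficient, up to an additive error, and logarithmically many samples suffice for that.

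**Lemma B.5.** *Let $A$ be a normalized family in $\mathbb M_d$. For $a=1,\dots,r$, put $G_a=r^{-1/2}\sum_j\Gamma_{aj}A_j$, where the $\Gamma_{aj}$ are independent standard real Gaussians. There is a random variable $\xi\ge0$ with $\mathbb E\xi^2\le5$ such that, simultaneously for all vectors $v$,*
$$\|G[v]\|_\infty^2\le\xi^2\Big(\|A[v]\|_\infty^2+\frac{4\ln 2d}{r}\|v\|^2\Big).$$

*Proof.* Put $\theta=\sqrt{2\ln(2d)/r}$ and $z(Y)=(\operatorname{Tr}YA_j)_j$. Define
$$\mathcal Z=\{z(Y):Y=Y^*,\ \|Y\|_1\le1,\ \|z(Y)\|\le\theta\},\qquad\xi=\frac{1}{\theta\sqrt r}\sup_{z\in\mathcal Z}\|\Gamma z\| .$$
By (F4), $\mathbb E\sup_{z\in\mathcal Z}\langle g,z\rangle\le\theta\sqrt r$, so (F5) gives $\mathbb E\xi\le2$. Moreover, $\xi$ is an $r^{-1/2}$-Lipschitz function of $\Gamma$. Hence $\mathbb E\xi^2\le5$ by (F6).

Let $Y$ be Hermitian with $\|Y\|_1\le1$. Dividing $z(Y)$ by $\max\{1,\|z(Y)\|/\theta\}$ produces a point of $\mathcal Z$. Therefore
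$$r^{-1}\|\Gamma z(Y)\|^2\le\xi^2\big(\|z(Y)\|^2+\theta^2\big).$$
For unit vectors $u,v$, write $|v\rangle\langle u|=Y_1+iY_2$ with $Y_1,Y_2$ Hermitian. Both have trace norm at most $1$. Adding the two resulting inequalities gives
$$\sum_a|\langle u|G_a|v\rangle|^2\le\xi^2\Big(\sum_j|\langle u|A_j|v\rangle|^2+2\theta^2\Big).$$
Maximize over $u$, and extend to all $v$ by homogeneity. $\square$

The next lemma says that if a normalized family creates little entanglement, then its channel transmits little entanglement.

**Lemma B.6.** *Let $A$ be a normalized family, and let $\sigma=\sum_x|v_x\rangle\langle v_x|$ be a state, where the $v_x$ are unnormalized. If $f=\sum_x\|A[v_x]\|_\infty^2$, then*
$$\Delta_1(\mathcal C_A,\sqrt\sigma)\le1-f^2 .$$

*Proof.* Choose unit vectors $c_x=(c_{xj})_j$ such that $B_x=\sum_jc_{xj}A_j$ satisfies $\|B_xv_x\|=\|A[v_x]\|_\infty$. By the Cauchy–Schwarz inequality, $B_xYB_x^*\le\sum_jA_jYA_j$ for every $Y\ge0$.

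The kernel $2/(\lambda+\lambda')=2\int_0^\infty e^{-s\lambda}e^{-s\lambda'}ds$ is positive semidefinite on the nonzero eigenvalues of $\sigma$. We can therefore write it as a finite sum $\sum_i\chi_i(\lambda)\chi_i(\lambda')$ with real $\chi_i$. Set $\chi_i(0)=0$ and $S_i=\chi_i(\sigma)$, and let $\Pi$ be the support projection of $\sigma$. Computing in an eigenbasis of $\sigma$ gives, for every matrix $Y$,
$$\sum_iS_i\sigma S_i=\Pi,\qquad\frac12\sum_iS_i(Y\sigma+\sigma Y)S_i=\Pi Y\Pi .\tag{2}$$

Define $u_{xi}=B_xS_iv_x$ and $y_{xi}=\sqrt\sigma\,S_iv_x$. The first identity in (2) gives
$$\sum_{x,i}|u_{xi}\rangle\langle u_{xi}|\le\sum_jA_j\Pi A_j\le\mathbb 1,\qquad\sum_{x,i}\|y_{xi}\|^2=\operatorname{Tr}(\sigma\Pi)=1 .$$
Complete the $u_{xi}$ to a finite family of vectors $u$ with $\sum_u|u\rangle\langle u|=\mathbb 1$. Then the operators $K_u=\sum_j|j\rangle\langle u|A_j$ represent $\mathcal C_A$, and $\langle\bar c_x|K_u=\langle u|B_x$. By the second identity in (2),
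$$\operatorname{Re}\sum_{x,i}\langle\bar c_x|K_{u_{xi}}\sqrt\sigma\,|y_{xi}\rangle=\operatorname{Re}\sum_{x,i}\langle v_x|S_iB_x^*B_x\sigma S_i|v_x\rangle=\sum_x\|B_xv_x\|^2=f .$$
The Cauchy–Schwarz inequality now gives $\sum_u\|K_u\sqrt\sigma\|_\infty^2\ge f^2$. Since $\sum_u\|K_u\sqrt\sigma\|_2^2=1$, the lemma follows. $\square$

We can now prove the central estimate.

**Proposition B.7.** *Let $r=\lceil160\,k\ln 2d\rceil$ and $b=\lceil32\ln d\rceil$. If channels $\Psi_1,\dots,\Psi_b$ on $\mathbb M_d$ satisfy $\Delta_k^r(\Psi_t)\le\frac7{16}$ for all $t$, then*
$$\Delta_1(\Psi_b\circ\cdots\circ\Psi_1)\le1-\frac1{(40k)^2}.$$

*Proof.* Fix $X$ with $\|X\|_2=1$. Apply Proposition B.4 with $\sigma_0=XX^*$ to obtain $t$, $A$ and $A'$. Let $f$ be the maximum of $\sum_x\|A'[v_x]\|_\infty^2$ over all decompositions $\sigma_t=\sum_x|v_x\rangle\langle v_x|$. Proposition B.4(ii), Lemma A.1(c) and Lemma B.6 give
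$$\Delta_1(\Psi_b\circ\cdots\circ\Psi_1,X)\le\Delta_1(\mathcal C_{A'},\sqrt{\sigma_t})\le1-f^2 .$$
It remains to show that $f\ge1/(40k)$.

Construct $G$ from $A$ and $G'$ from $A'$ as in Lemma B.5, using the same Gaussian matrix $\Gamma$. Let $\xi$ be the random variable that the lemma provides for $A'$. Fix a decomposition $\sigma_{t-1}=\sum_i|u_i\rangle\langle u_i|$ and, for the moment, a value of $\Gamma$.

Each matrix $G[u_i]$ has rank at most $r$. By hypothesis, there is a representation $\{K_{x|i}\}_x$ of $\Psi_t$ with
$$\sum_x\big\|K_{x|i}\,G[u_i]\big\|_{(k)}^2\ge\tfrac9{16}\,\|G[u_i]\|_2^2 .$$
The vectors $v_{ix}=K_{x|i}u_i$ form a decomposition of $\sigma_t$. Define $\alpha,\beta\ge0$ by
$$\alpha^2=\sum_i\|G[u_i]\|_2^2,\qquad\beta^2=\sum_{i,x}\big\|G'[v_{ix}]-K_{x|i}\,G[u_i]\big\|_2^2 .$$
The triangle inequality, Lemma B.5 and the definition of $f$ yield
$$\tfrac34\alpha\le\beta+\Big(k\sum_{i,x}\|G'[v_{ix}]\|_\infty^2\Big)^{1/2}\le\beta+\xi\sqrt{k\Big(f+\frac{4\ln 2d}{r}\Big)} .\tag{3}$$

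The Kraus operators were chosen depending on $\Gamma$, but $\beta$ does not depend on this choice. Indeed, expanding the squares gives
$$\beta^2=\sum_a\operatorname{Tr}\Big[\sigma_{t-1}\Big(\Psi_t^*\big((G_a')^2\big)-\Psi_t^*(G'_a)G_a-G_a\Psi_t^*(G'_a)+G_a^2\Big)\Big].$$
Averaging over $\Gamma$ replaces the sum over the pairs $(G_a,G_a')$ by the same sum over the pairs $(A_j,A_j')$. Hence $\mathbb E\beta^2\le2\ln d/b\le\frac1{16}$ by Proposition B.4(i). Similarly, $\mathbb E\alpha^2=\sum_j\operatorname{Tr}(\sigma_{t-1}A_j^2)=1$.

The outer terms of (3) are continuous functions of $\Gamma$, and the inequality between them holds for every $\Gamma$. Taking $L^2$ norms and using $4\ln(2d)/r\le1/(40k)$, we obtain
$$\frac34\le\frac14+\sqrt{5k\Big(f+\frac1{40k}\Big)} .$$
This rearranges to $f\ge1/(40k)$. $\square$

### B.4 Proof of Theorem 1.1

Take $r$ and $b$ as in Proposition B.7, and put
$$\nu=\delta^2/4,\qquad s=\big\lceil(40k)^2\ln(1/\nu)\big\rceil .$$
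Suppose that the sequence has weight at least
$$sb\big(w(r,\tfrac7{16})+1\big)+w(s,\nu)+1 .\tag{4}$$
Cut it into $sb$ pieces of weight at least $w(r,\frac7{16})$, followed by a last piece of weight at least $w(s,\nu)$.

By Proposition B.2, each of the first $sb$ pieces has $\Delta_k^r\le\frac7{16}$. Arrange them in $s$ consecutive groups of $b$ pieces. By Proposition B.7, each group has $\Delta_1\le1-(40k)^{-2}$. By Lemma A.1(a), the composition of all the groups has
$$\Delta_s\le\big(1-(40k)^{-2}\big)^s\le\nu .$$
The last piece has $\Delta_k^s\le\nu$, again by Proposition B.2. Lemma A.1(b) now shows that the whole evolution has $\Delta_k\le2\nu$. By Lemma A.2, it has $D_k\le\sqrt{4\nu}=\delta$.

Finally, $b=O(l)$ and $s=O(k^2\log\frac1\delta)$, while
$$w(r,\tfrac7{16})=O\big(k^4l\log(2kl)\big),\qquad w(s,\nu)=O\big(k^5\log\tfrac1\delta\,\log\tfrac k\delta\big).$$
All implied constants are absolute. Thus (4) is at most $T(k,d,\delta)$ for a suitable $C$. $\square$

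### B.5 Lifetimes and capacities

*Proof of Theorem 1.2.* Suppose $\Theta$ has Schmidt number at most $k$. For any code of dimension $k+1$, the channel $\mathcal R\circ\Theta\circ\mathcal E$ has Kraus operators $L_x$ of rank at most $k$. Its entanglement fidelity is
$$\frac1{(k+1)^2}\sum_x|\operatorname{Tr}L_x|^2\le\frac k{(k+1)^2}\sum_x\|L_x\|_2^2=\frac k{k+1}.$$
Hence $D_k(\Phi^n)\le\delta$ implies $F_{k+1}(\Phi^n)\le\frac k{k+1}+\delta\le1-\varepsilon$. This proves the first inequality.

For the second, we may assume that $q=q_{k,\varepsilon}(\Phi)$ is finite. Apply Theorem 1.1 to $\lceil T(k,d,\delta)/\varepsilon\rceil$ copies of $\Phi^q$. $\square$

*Proof of Theorem 1.3.* Write $\Lambda\le_{\rm cp}\Lambda'$ if $\Lambda'-\Lambda$ is completely positive. By [24, Section IV], $P_\leftrightarrow$ is at most the max-relative entropy of entanglement of the channel. In particular, if $\Lambda\le_{\rm cp}c\,\Lambda'$ for an entanglement-breaking channel $\Lambda'$, then $P_\leftrightarrow(\Lambda)\le\log c$.

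Since $P_\leftrightarrow\le\log d$, we may assume $k<d$. Put $\delta'=\delta/(3d^2)$. By the definition of $k$, we have $F_{k+1}(\Phi)<1-\varepsilon$. Theorem 1.1 therefore gives a channel $\Theta$ of Schmidt number at most $k$ with $\|\Phi^n-\Theta\|_\diamond\le2\delta'$. The unnormalized Choi matrix of $\Phi^n-\Theta$ has operator norm at most $2d\delta'$, so
$$\Phi^n\le_{\rm cp}\Theta+2d^2\delta'\,\operatorname{Tr}(\cdot)\tfrac{\mathbb 1}{d}.$$

Factor the Kraus operators of $\Theta$ as $U_xL_x$, with isometries $U_x:\mathbb C^k\to\mathbb C^d$. The channel
$$\mathcal M(Y)=\frac{Y+\operatorname{Tr}(Y)\mathbb 1}{k+1}$$
on $\mathbb M_k$ is entanglement breaking: it performs the uniform rank-one measurement and prepares the observed state. Comparing Choi matrices shows that $\mathrm{id}\le_{\rm cp}k\mathcal M$. Inserting $\mathcal M$ between $L_x$ and $U_x$ gives an entanglement-breaking channel $\Theta'$ with $\Theta\le_{\rm cp}k\Theta'$. Therefore
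$$P_\leftrightarrow(\Phi^n)\le\log(k+2d^2\delta')\le\log k+\delta .\qquad\square$$

### B.6 A lower bound

The example uses the well-known fact that antisymmetric states are highly extendible and yet far from separable; see [25].

*Proof of Theorem 1.4.* Identify the space of $l$ qubits with the fermionic Fock space $\bigoplus_{N=0}^l\wedge^N\mathbb C^l$. Define a channel $\mathcal S$ that first measures the particle number $N$.

- If $N$ is odd, it outputs the vacuum.
- If $N$ is even, it uses the inclusion $\wedge^N\mathbb C^l\subset\wedge^{N/2}\mathbb C^l\otimes\wedge^{N/2}\mathbb C^l$ and discards the second factor.

Exchanging the two factors acts as a sign on $\wedge^N\mathbb C^l$. Hence there is a channel with two outputs whose marginals both equal $\mathcal S$. Apply an optimal qubit encoder before this channel, and the corresponding recovery to each output. We obtain a state of three qubits $R,B_1,B_2$ in which the maximally entangled projections $P_1$ on $RB_1$ and $P_2$ on $RB_2$ both have expectation $F_2(\mathcal S)$. Since $\|P_1+P_2\|_\infty\le1+\|P_1P_2\|_\infty=\frac32$, we get $F_2(\mathcal S)\le\frac34$.

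Put $\Phi=(1-4\varepsilon)\,\mathrm{id}+4\varepsilon\,\mathcal S$. Since $F_2$ is convex in the channel, $F_2(\Phi)\le1-\varepsilon$.

As input, take a unit vector spanning $\wedge^l\mathbb C^l\subset\mathbb C^l\otimes\wedge^{2^p}\mathbb C^l$, with the first particle as the reference. Consider the following test on the output. Measure the particle number of the memory, and reject the vacuum. Otherwise, accept if the reference and the first particle of the memory are found in their antisymmetric subspace.

A separable state passes this test with probability at most $\frac12$. Our input passes with certainty after at most $p$ applications of $\mathcal S$. In $\Phi^n$, the number of applications of $\mathcal S$ is binomial with mean $4\varepsilon n\le p/4$. By Markov's inequality, it exceeds $p$ with probability at most $\frac14$. The output therefore passes with probability at least $\frac34$, and so $D_1(\Phi^n)\ge\frac14$. $\square$

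## Appendix C. Auxiliary results

Theorem 1.1 also certifies a code from the action of a channel on one state. Recall that a bipartite state has Schmidt number at most $k$ if it is a mixture of pure states of Schmidt rank at most $k$.

**Corollary C.1.** *Let $\delta\in(0,\frac12]$ and $\gamma>0$. Let $\rho$ be a state of a reference and a $d$-dimensional system such that $\frac12\|\rho-\pi\|_1>2\delta$ for every state $\pi$ of Schmidt number at most $k$. If a channel $\Phi$ on $\mathbb M_d$ satisfies $\frac12\|(\mathrm{id}\otimes\Phi)(\rho)-\rho\|_1\le\gamma$, then*
$$1-F_{k+1}(\Phi)\le\frac{2\,T(k,d,\delta)}{\delta}\,\gamma .$$

*Proof.* The bound is trivial if $\gamma>\delta$. Otherwise, put $n=\lfloor\delta/\gamma\rfloor\ge\delta/(2\gamma)$. By contractivity and the triangle inequality, $(\mathrm{id}\otimes\Phi^n)(\rho)$ is within trace distance $n\gamma\le\delta$ of $\rho$. It is therefore at trace distance greater than $\delta$ from every state of Schmidt number at most $k$. Every output of a channel of Schmidt number at most $k$ is such a state, so $D_k(\Phi^n)>\delta$. Theorem 1.1 now gives $n\big(1-F_{k+1}(\Phi)\big)<T(k,d,\delta)$. $\square$
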